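\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\KL}{D_{\operatorname{KL}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\title{Logarithmic error growth for the score-based Landau--Coulomb equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Wang bound the KL error of their score-based method for the homogeneous Landau equation by the score-matching loss, with a constant that grows exponentially in time. We determine how far this growth can be reduced for the Coulomb interaction in $\R^3$. We consider smooth, rapidly decaying solutions of the mean-field equation of the method whose loss is at most $\varepsilon^2\ll1$ at every time. Starting from a Maxwellian, we construct for each $T\ge2$ a score whose error at time $T$ is at least $c\log(1+\varepsilon^2\log T)-C\varepsilon^2\log(1/\varepsilon)$. Hence no uniform-in-time estimate holds. Conversely, for every $\eta\in(0,1)$ and without symmetry assumptions, the error is at most $C(\varepsilon^2\log T+\varepsilon^{2-\eta})$ as long as $\varepsilon^2\log T$ is small. A small fixed error therefore first becomes possible at time $\exp(\Theta(\varepsilon^{-2}))$. For other initial data, the upper bound holds for the divergence from the Maxwellian, up to a decaying transient. Finally, a nondecreasing weight $\omega(|v|)$ in the loss, with $\omega(r)/(1+r)$ nonincreasing, restores a uniform-in-time bound if and only if $\int_1^\infty \mathrm{d}r/(r\omega(r))<\infty$.
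\end{abstract}

\section{Introduction}
The Landau equation describes how collisions drive a plasma to thermal equilibrium. Solvers for it are designed to conserve mass, momentum and energy, since these quantities determine the equilibrium. When part of the solver is learned, a small training error is made at every step, and it does not fade as the computation goes on. In this paper, we ask how much such errors can accumulate. For the Coulomb interaction, we find that they can accumulate without bound despite exact conservation, but that this takes an exponentially long time.

The spatially homogeneous Landau--Coulomb equation is
\begin{equation}\label{eq}
\partial_t f+\nabla\cdot(fU)=0,\qquad U=-\int_{\R^3}A(v-v_*)(s-s_*)f_*\rd v_*,\qquad A(z)=\frac{\Pi(z)}{|z|},
\end{equation}
with $s=\nabla\log f$. Here $\Pi(z)$ is the orthogonal projection onto $z^\perp$, and a star denotes evaluation at $v_*$. We write $z=v-v_*$, $r=|v|$ and $\jb v=(1+r^2)^{1/2}$. For an arbitrary vector field $s=s_t(v)$, \eqref{eq} is called the \emph{score-based Landau equation}. Its weak form is
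\begin{equation}\label{weak}
\ddt\int\phi f=-B(\nabla\phi,s),\qquad B(X,Y):=\frac12\iint (X-X_*)\cdot A(z)(Y-Y_*)\,ff_*\rd v\rd v_*.
\end{equation}
Since $A(z)z=0$, mass, momentum and energy are conserved for every $s$. We normalize them to be those of $M:=M_1$, where $M_\theta=(2\pi\theta)^{-3/2}e^{-r^2/(2\theta)}$.

For the exact score, smooth solutions exist globally \cite{GS} and converge to $M$ \cite{CDH}. The particle method of Huang and Wang \cite{HW}, found independently by Ilin, Hu and Wang \cite{IHW} and building on \cite{CHWW,BV}, learns $s$ by score matching \cite{Hy}. Its mean-field equation is \eqref{eq}, and its training objective is, up to a constant, the case $\omega\equiv1$ of
\[
L_\omega(t):=\int_{\R^3}\omega(|v|)\,|\delta_t|^2f_t\rd v,\qquad \delta_t:=\nabla\log f_t-s_t .
\]

Suppose that the loss is at most $\varepsilon^2$ at every time. On the torus and for a uniformly elliptic kernel, \cite[Theorem 3.2]{HW} bounds the KL error at time $T$ by $C\varepsilon^2e^{CT}$. The remark after its proof suggests that a logarithmic Sobolev inequality might, under further assumptions, make the bound uniform in time. For Maxwell molecules in the whole space, \cite{IHW} bounds the error by the time integral of a loss weighted by $A*f$. For the Coulomb kernel, the closest result is due to Ilin \cite{Il}. It bounds the reverse KL divergence with a factor exponential in $T^2$, assuming bounds on the computed density and on the ratio of the two densities. Other finite-time estimates appear in \cite{Ta,KSKL,KLS}. Lower bounds under score error are known for Langevin dynamics in high dimension \cite{CCSW}, where the error is measured under the target rather than the current density.

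We show that for the Coulomb kernel in $\R^3$ the correct dependence on time is logarithmic. Let $f_0=M$, so that the exact solution is $M$ at all times, and let $\mathcal E(\varepsilon,T)$ be the supremum of $\KL(f_T\,\|\,M)$ over smooth, rapidly decaying solutions with $L_1\le\varepsilon^2$ on $[0,T]$. For $\eta\in(0,1)$, small $\varepsilon$ and $T\ge2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
c\log(1+\varepsilon^2\log T)-C\varepsilon^2\log\frac1\varepsilon\ \le\ \mathcal E(\varepsilon,T)\ \le\ C_\eta\big(\varepsilon^2\log T+\varepsilon^{2-\eta}\big),
\]
where the second inequality requires $\varepsilon^2\log T\le c_\eta$. The two sides are comparable when $\varepsilon^{-\eta}\le\log T\le c_\eta\varepsilon^{-2}$.

The main idea is as follows. A particle of speed $r$ needs a time of order $r^3$ to slow down. With loss $\varepsilon^2$, the score can lift an energy of order $\varepsilon^2$ to one dyadic range of speeds, and this energy then stays there for a time $r^3$ at almost no cost. Filling the ranges one after another, from the fastest to the slowest, uses the same budget about $\log T$ times. The energy is taken from the bulk, which cools. For the converse we follow the energy of the tail with a moving weight. The difficulty is that fast particles may cluster and interact through the singularity of $A$. We control this with a weighted entropy, using that the bulk spreads a cluster quickly in the two directions orthogonal to $v$.

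Several ingredients come from earlier work. Bobylev and Cercignani \cite{BC} used a small, fast population to make the entropy production small far from equilibrium. The radial form of the Landau operator and the time scale $r^3$ are classical \cite{RMJ,BGZ}. Exciting separated modes in turn is the mechanism behind the failure of maximal regularity in the supremum norm \cite{Ba}. The truncation of the kernel in Section~\ref{sec:3} follows \cite{GGIV,Ji}, and Lemma~\ref{lem:static} is a variant of the entropy dissipation estimates of \cite{DV,De,CDH}, used in the manner of \cite{TV}. Those long-time arguments rely on propagating higher moments. Here the tail has to be controlled by the loss.

Section~\ref{sec:2} contains the construction and Section~\ref{sec:3} the upper bound. Section~\ref{sec:4} draws the consequences for the lifespan and the choice of loss, and Section~\ref{sec:5} concludes. Two proofs are given in the appendices.

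\section{A score that cools the Maxwellian}\label{sec:2}
The following assumptions are used throughout the paper.
\begin{itemize}
\item[] (A.1) The weight $\omega$ is nondecreasing on $[0,\infty)$, $\omega(0)=1$, and $\omega(r)/(1+r)$ is nonincreasing. In particular, $1\le\omega(r)\le1+r$, and $\omega(br)\le b\,\omega(r)$ for $b\ge1$.
\item[] (A.2) The functions $f>0$ and $s$ are smooth and solve \eqref{eq} on $[0,T]\times\R^3$, with $\int(1,v,r^2)f_0=(1,0,3)$. Uniformly on $[0,T]$, $f$ and its derivatives decay faster than any power of $r$, while $\log f$, $s$ and their derivatives grow at most polynomially.
\item[] (A.3) $L_\omega(t)\le\varepsilon^2$ for all $t\in[0,T]$.
\end{itemize}
The decay and growth conditions in (A.2) justify the integrations by parts. For $t>0$ they do not enter any constant. Define
\[
\Lambda(T):=\int_1^{1+T}\frac{\mathrm{d}\tau}{\tau\,\omega(\tau^{1/3})},
\]
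so that $\Lambda(T)=\log(1+T)$ for the loss used in \cite{HW}.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $\omega$ satisfy (A.1), $0<\varepsilon\le\varepsilon_0$ and $T\ge2$. There exist a radial density $f$ and a score $s_t(v)=\sigma_t(|v|)v$ satisfying (A.2) and (A.3), with $f_0=M$, such that
\begin{equation}\label{lower}
\KL(f_T\,\|\,M)\ge c\log\big(1+\varepsilon^2\Lambda(T)\big)-C\varepsilon^2\log(1/\varepsilon).
\end{equation}
Moreover, $\|f_T-M_{\theta_0}\|_{L^1}\le C\varepsilon^2$ for some $0<\theta_0\le(1+\varepsilon^2\Lambda(T))^{-c}$.
\end{theorem}

We will prescribe $f$ explicitly and then solve \eqref{eq} exactly for $s$.

\subsection{Radial formulation}
For a radial function $g$, with a prime denoting $\partial_r$, set
\[
m_g(r)=\int_{r_*<r}g_*\rd v_*,\qquad N_g(r)=\int_{r_*>r}g_*\rd v_*,\qquad \alpha_g(r)=\int\frac{r_*^2\,g_*}{\max(r,r_*)^3}\rd v_* .
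\]
For a radial density $f$, let $\mathrm{d}\nu=r^2f\rd v$, a measure of mass $3$, and
\[
\cK\beta(r):=\int\frac{\beta(r)-\beta(r_*)}{\max(r,r_*)^3}\rd\nu_* .
\]

\begin{lemma}\label{lem:radial}
Let $f$ be radial and $s=\nabla\log f-\beta(t,r)v$, with the regularity in (A.2). Then \eqref{eq} is equivalent to
\begin{equation}\label{radial}
f\,\cK\beta=\rho,\qquad \rho:=\frac{\alpha_ff'}{r}+\frac{3m_ff}{r^3}-\frac{3}{8\pi}\frac{\partial_tm_f}{r^3}.
\end{equation}
The first two terms of $\rho$ cancel if $f$ is a multiple of some $M_\theta$.
\end{lemma}
\begin{proof}
Write $s=\sigma v$. Since $A(z)v=A(z)v_*$, we have $v\cdot A(z)(s-s_*)=(\sigma-\sigma_*)|v\times v_*|^2|z|^{-3}$. The average of $|v\times v_*|^2|z|^{-3}$ over the direction of $v_*$ is
\[
\frac{r^2r_*^2}{2}\int_{-1}^1\frac{(1-\tau^2)\rd\tau}{(r^2+r_*^2-2rr_*\tau)^{3/2}}=\frac23\,\frac{r^2r_*^2}{\max(r,r_*)^3}.
\]
Indeed, $(1-2x\tau+x^2)^{-3/2}$ generates the Gegenbauer polynomials orthogonal for the weight $1-\tau^2$, so only the constant term contributes. By symmetry $U$ is parallel to $v$, hence $U=-\frac23(\cK\sigma)v$. Integrating \eqref{eq} over the ball $B_r$ gives the equivalent equation $\partial_tm_f=\frac{8\pi}3r^3f\,\cK\sigma$. Now insert $\sigma=f'/(rf)-\beta$ and use
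\[
\int\frac{f'_*}{r_*f_*}\frac{\mathrm{d}\nu_*}{\max(r,r_*)^3}=4\pi\int_0^\infty\min(r_*/r,1)^3f'(r_*)\rd r_*=-\frac{3m_f}{r^3}.
\]
The last assertion holds because $f'/(rf)$ is then constant.
\end{proof}

The operator $\cK$ can be inverted in closed form. Let $x(r)=\nu(B_r)$, let $\bar q(r)=x(r)^{-1}\int_{B_r}q\rd\nu$, and let $\|\cdot\|$ be the norm of $L^2(\omega\nu)$.

\begin{lemma}\label{lem:inverse}
Let $f$ be radial with the regularity and normalization in (A.2). Let $q$ be smooth and radial, of polynomial growth together with its derivatives, and $\int q\rd\nu=0$. Put
\[
W=\frac{q-\bar q}{\alpha_f},\qquad V(r)=\int_{r_*>r}\frac{W_*}{x_*}\rd\nu_*,\qquad\beta=W-V .
\]
Then $\cK\beta=q$, and $\beta$ has the same regularity as $q$, including smooth dependence on $t$. For every $r_0\in(0,1]$,
\[
\|\beta\|\le \frac{C\,\alpha_f(0)}{\alpha_f(r_0)\,x(r_0)^2}\,\Big\|\frac q{\alpha_f}\Big\|,
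\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inverse}.
\end{proof}

\subsection{Choosing the density}
Fix a target temperature $\theta_0\in(0,1)$ and let $r_0=\sqrt{\theta_0}$. In the rest of this section, $c$, $C$ and the constants in $\asymp$ are absolute. We write $X\lesssim Y$ if $X\le C\theta_0^{-p}Y$ for absolute constants $C$ and $p$.

Fix a smooth even function $h$ with $0\le h\le1$ on $[0,1]$ and $h(r)=r^3$ for $r\ge1$. Then $u(r):=r_0^3h(r/r_0)$ equals $r^3$ for $r\ge r_0$, and it satisfies $0\le u\le1$ and $|u'|\le Cr$ for $r\le r_0$. Let $2^n\le T<2^{n+1}$. For $0\le j<n$ define
\[
\lambda_j=2^j,\qquad\omega_j=\omega(\lambda_j^{1/3}),\qquad\varphi_j=\lambda_j^{-5/3}e^{-u/\lambda_j}.
\]
Scaling and (A.1) give $\sum_j\omega_j^{-1}\asymp\Lambda(T)$ and
\begin{equation}\label{modes}
\begin{gathered}
\int\varphi_j\asymp\lambda_j^{-2/3},\qquad\int r^2\varphi_j\asymp1,\qquad\int\omega r^2\varphi_j\le C\omega_j,\\
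\int\Big(\omega+\frac1r\Big)\varphi_j+\int_{r\ge r_0}\omega\frac{(\varphi_j')^2}{\varphi_j}\le C\lambda_j^{-1/3}.
\end{gathered}
\end{equation}

Next fix a smooth function $0\le b\le1$, supported in $(1,2)$ and not identically zero, and let $Y(\tau)=3\int_\tau^\infty e^{-3(\tau'-\tau)}b(\tau')\rd\tau'$. Then $0\le Y\le1$, $|Y'|\le3$, $Y(0)>0$, and $Y=0$ on $[2,\infty)$. For an amplitude $\kappa>0$ set
\[
b_j(t)=\frac{\kappa}{\sqrt{\omega_j}}\,b\Big(\frac{T-t}{\lambda_j}\Big),\qquad y_j(t)=\frac{\kappa}{\sqrt{\omega_j}}\,Y\Big(\frac{T-t}{\lambda_j}\Big).
\]
The $b_j$ have disjoint supports. Therefore
\begin{equation}\label{ode}
\lambda_j\dot y_j=3(b_j-y_j),\qquad y_j(0)=0,\qquad\sum_j\omega_jb_j(t)^2\le\kappa^2 .
\end{equation}
The tail is $g=\sum_jy_j^2\varphi_j$, with mass $m(t)=\int g$ and energy $E(t)=\int r^2g$. We choose $\kappa$ so that $E(T)=3(1-\theta_0)$. By \eqref{modes}, this means
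\begin{equation}\label{kappa}
\kappa^2\asymp\frac{1-\theta_0}{\Lambda(T)}.
\end{equation}
The difference $y_j(t)^2-y_j(T)^2$ is at most $6\kappa^2(T-t)/\lambda_j$, and it is negative when $T-t\ge2\lambda_j$. Summing a geometric series gives $E(t)\le E(T)+C\kappa^2$. Since $|\dot y_j|\le3\kappa/\lambda_j$, we also have $m+|\dot m|+|\dot E|\le C\kappa^2$.

Assume from now on that $\kappa^2\le c_0\theta_0$ for a small absolute constant $c_0$, and define
\begin{equation}\label{ansatz}
f=\mu+g,\qquad\mu=(1-m)M_{\theta(t)},\qquad\theta=\frac{1-E/3}{1-m}.
\end{equation}
Then $m\le\frac12$, $\theta_0/2\le\theta\le2$ and $|\dot\theta|\le C\kappa^2$. The density $f$ has mass $1$ and energy $3$ at all times, and $f_0=M$. As $g/\mu$ is a Schwartz function, $f$ has the regularity required in (A.2).

\subsection{Recovering the score}
\begin{proposition}\label{prop:loss}
For the density \eqref{ansatz} there is a radial score such that (A.2) holds and $L_\omega(t)\lesssim\kappa^2$ on $[0,T]$.
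\end{proposition}
\begin{proof}
Let $\rho$ be as in \eqref{radial}. It is smooth and radial. Its first two terms equal $f\cK(f'/(rf))$, so by antisymmetry they integrate to zero against $r^2$. The third does too, because $\int_0^\infty rN_f\rd r=\frac12\int r^2f$ is constant in time. Thus $\int(\rho/f)\rd\nu=0$.

By \eqref{modes} and \eqref{ode}, the functions $g$, $\alpha_g$, $m_g$ and $|\partial_tf|$ are all $\lesssim\kappa^2$. Also $f\lesssim1$ and $\alpha_f\le\alpha_f(0)\lesssim1$. The terms of $\rho$ that are quadratic in $\mu$ cancel by Lemma~\ref{lem:radial}. For $r\le r_0$ we have $|g'|\le C\kappa^2r$, and hence
\begin{equation}\label{inner}
|\rho|\lesssim\kappa^2,\qquad f\ge\mu\ge c\qquad(r\le r_0).
\end{equation}
For $r\ge r_0$, we use $m_f=1-N_f$ to write
\[
r^3\rho=\underbrace{3g+\frac3{8\pi}\partial_tN_g}_{\rho_1}+\underbrace{r^2\alpha_fg'-3N_fg}_{\rho_2}+\underbrace{r^2\alpha_g\mu'+3m_g\mu+\frac3{8\pi}\partial_tN_\mu}_{\rho_3}.
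\]
In this region $N_{\varphi_j}=\frac{4\pi}3\lambda_j\varphi_j$, so \eqref{ode} gives
\[
\rho_1=\sum_j(3y_j^2+\lambda_jy_j\dot y_j)\varphi_j=3\sum_jy_jb_j\varphi_j .
\]
Only the mode that is currently being filled contributes. By the Cauchy--Schwarz inequality, $\rho_1^2/g\le9\sum_jb_j^2\varphi_j$, and therefore
\[
\int_{r\ge r_0}\frac{\omega r^2\rho_1^2}{f}\le C\sum_j\omega_jb_j^2\le C\kappa^2 .
\]
For $\rho_2$, the normalization gives $r^3\alpha_f\le3$ and $r^2N_f^2\le3$. Using $(g')^2/g\le\sum_jy_j^2(\varphi_j')^2/\varphi_j$, we obtain
\[
\int_{r\ge r_0}\frac{\omega r^2\rho_2^2}{f}\le C\int_{r\ge r_0}\omega\Big(\frac{(g')^2}{g}+g\Big)\le C\kappa^2\sum_j\lambda_j^{-1/3}\le C\kappa^2 .
\]
For $\rho_3$, note that $N_{M_\theta}\lesssim\jb vM_\theta$ and $\partial_\theta N_{M_\theta}=2\pi r^3M_\theta/\theta$. Thus $|\rho_3|\lesssim\kappa^2\jb v^3\mu$, and the corresponding integral is $\lesssim\kappa^4$.

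These formulas also show that $q=\rho/f$ and its derivatives grow at most polynomially. Let $\beta$ be given by Lemma~\ref{lem:inverse}, and put $s=\nabla\log f-\beta v$. Then (A.2) holds by Lemma~\ref{lem:radial}, and $L_\omega=\|\beta\|^2$. From \eqref{inner} we get $x(r_0)\ge c\,\theta_0^{5/2}$, and by definition $\alpha_f(r)\ge x(r_0)\max(r,r_0)^{-3}$. Lemma~\ref{lem:inverse} now gives
\[
L_\omega\lesssim\int\frac{\omega r^2\max(r,r_0)^6\rho^2}{f}\lesssim\kappa^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:loss} and \eqref{kappa}, there are absolute constants $C_0,p\ge1$ such that $L_\omega\le C_0\theta_0^{-p}(1-\theta_0)/\Lambda(T)$ whenever $\kappa^2\le c_0\theta_0$. Define $\theta_0\in(0,1)$ by
\[
C_0\theta_0^{-p}(1-\theta_0)=\varepsilon^2\Lambda(T).
\]
Then $\kappa^2\le C\varepsilon^2\theta_0^p\le c_0\theta_0$ if $\varepsilon_0$ is small, so (A.3) holds. Moreover $\theta_0^{-p}\ge1+\varepsilon^2\Lambda(T)/C_0\ge(1+\varepsilon^2\Lambda(T))^{1/C_0}$. At time $T$ we have $\theta=\theta_0/(1-m)$, so $\|f_T-M_{\theta_0}\|_{L^1}\le Cm\le C\varepsilon^2$.

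It remains to prove \eqref{lower}. Put $g_j=y_j^2\varphi_j$. Since $f$ has energy $3$, $\KL(f\,\|\,M)=\int f\log f+\frac32\log(2\pi e)$. Also $f\log f\ge\mu\log\mu+\sum_jg_j\log g_j$. Computing the Gaussian integral at time $T$ gives
\[
\KL(f_T\,\|\,M)\ge\frac32(1-m)\log\frac1{\theta_0}-\frac52m-C\sum_jy_j^2\lambda_j^{-2/3}\big(1+|\log y_j^2|+\log\lambda_j\big).
\]
As $y_j^2\le C\varepsilon^2$, the two negative terms are $O(\varepsilon^2\log(1/\varepsilon))$.
\end{proof}

\begin{remark}
The score is a gradient field and has the radial form proposed in \cite[Section 5.5]{HW}. Since $|A*f|\lesssim1$, enlarging $C_0$ and $p$ also makes the loss $\int\delta\cdot(A*f)\delta\,f$ of \cite{IHW,Il} at most $\varepsilon^2$. None of these restrictions removes the example.
\end{remark}

\section{A matching upper bound}\label{sec:3}
We now show that no score, radial or not, can do substantially more harm. Write $H(t)=\KL(f_t\,\|\,M)$, $\xi=\nabla\log f$ and $D=B(\xi,\xi)$.

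\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eta\in(0,1)$. There are $c,C,\varepsilon_0>0$, depending only on $\eta$ and $f_0$, with the following property. If (A.1)--(A.3) hold with $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^2\Lambda(T)\le c$, then
\begin{equation}\label{upper}
H(t)\le e^{-c\varepsilon^\eta t}H(0)+C\big(\varepsilon^2\Lambda(t)+\varepsilon^{2-\eta}\big),\qquad0\le t\le T.
\end{equation}
\end{theorem}

Fix $k=\lceil2/\eta\rceil+1$. Constants in this section depend only on $k$, $H(0)$ and $\int\jb v^{3k+2}f_0(1+|\log f_0|)$, and $\varepsilon$ is small in terms of them. Until the proof of the theorem, we work on an initial time interval on which
\begin{equation}\label{boot}
H(t)\le H(0)+1 .
\end{equation}

\subsection{Entropy dissipation}
By \eqref{boot} and the energy bound, $\int f\log_+f\le C$. Hence $\int_\Omega f\le K|\Omega|+C/\log K$ for every set $\Omega$ and $K>1$. Since $\int_{B_3}f\ge\frac23$, there is $\ell_0\in(0,1]$ such that, for every line $\Gamma$,
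\begin{equation}\label{line}
\int_{\{r\le3,\ \operatorname{dist}(v,\Gamma)\ge\ell_0\}}f\ge\frac13 .
\end{equation}
Let $\ell\le\ell_0$ be a constant, to be fixed after \eqref{near}. Let $0\le\chi\le1$ be smooth and radial, equal to $1$ on $B_{\ell/2}$ and to $0$ outside $B_\ell$. Define
\[
A^<=\chi A,\qquad A^>=(1-\chi)A,\qquad a=A^>*f,\qquad|Y|_a^2=Y\cdot aY,\qquad\Phi(v)=\int_{|z|\le1}\frac{f_*}{|z|}\rd v_* .
\]
For $u\in\mathbb Z^3$, let $Q_u$ and $Q_u^*$ be the cubes centered at $u$ with sides $1$ and $5$. Put
\[
m_u=\int_{Q_u^*}f\le C\jb u^{-2},\qquad d_u=\int_{Q_u^*}f|\xi|_a^2 .
\]

\begin{lemma}\label{lem:coef}
We have $|a|+|\nabla a|+|\nabla^2a|\le C\jb v^{-1}$. With $c$ independent of $\ell$, and for every unit vector $n$,
\begin{equation}\label{coer}
n\cdot an\ge c\jb v^{-3},\qquad a:\Pi(n)\ge c\jb v^{-1}.
\end{equation}
Furthermore,
\begin{gather}
\sup_{Q_u}\Phi\le C(\jb um_ud_u)^{1/2}+Cm_u,\qquad\|f\|_{L^3(Q_u)}\le C(\jb u^3d_u+m_u),\label{local}\\
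\int f|\xi|_a^2\le D+C,\qquad\dot H\le-\tfrac14D+C\varepsilon^2.\label{entropy}
\end{gather}
\end{lemma}
\begin{proof}
The kernel $A^>$ and its first two derivatives are bounded by $C\jb z^{-1}\le C\jb{v_*}\jb v^{-1}$, which gives the first claim. Next, $n\cdot A(z)n=\operatorname{dist}(v_*,v+\R n)^2|z|^{-3}$ and $A(z):\Pi(n)\ge|z|^{-1}$. Integrating over the set in \eqref{line} with $\Gamma=v+\R n$, where $\chi(z)=0$ and $|z|\le r+3$, proves \eqref{coer}.

Let $v\in Q_u$, and let $\zeta\ge0$ be a cutoff equal to $1$ on $B_1$ and supported in $B_2$. We use the second bound in \eqref{coer}, and then integrate by parts once, noting that $A=\nabla^2|z|$:
\[
\frac{c\,\Phi(v)}{\jb u}\le\int\zeta(z)f_*\,a_*:A(z)\rd v_*\le C\int_{Q_u^*}\Big(|a\nabla f|+\frac f{\jb u}\Big)\le C\Big(\frac{m_ud_u}{\jb u}\Big)^{1/2}+\frac{Cm_u}{\jb u}.
\]
This is the first bound in \eqref{local}. The second follows from \eqref{coer} and the Sobolev inequality for $\sqrt f$ on $Q_u$.

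Since $A\succeq A^>$, we have $D\ge\int f|\xi|_a^2-\iint\nabla f\cdot A^>(z)(\nabla f)_*$. After two integrations by parts the last integral is bounded by $C$. In particular $d_u\le D+C$, so $\Phi\le C(1+D)$ and
\[
B(\delta,\delta)\le2\int f|\delta|^2(1+\Phi)\le C\varepsilon^2(1+D).
\]
Finally, \eqref{weak} and conservation of energy give $\dot H=-B(\xi,\xi-\delta)\le-\frac12D+\frac12B(\delta,\delta)$.
\end{proof}

The dissipation controls $H$ up to the energy of the tail, $\cT_R:=\int_{r\ge R}\jb v^2f$.

\begin{lemma}\label{lem:static}
For every $R\ge1$, $H\le C(R^3D+\cT_R+R^{-3k})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

\subsection{The energy of the tail}
\begin{proposition}\label{prop:tail}
If \eqref{boot} holds on $[0,t_1]$, then $\cT_R(t_1)\le C\big(\varepsilon^2\Lambda(t_1)+R^{-3(k-1)}\big)$ for every $R\ge1$.
\end{proposition}
\begin{proof}
For $0\le t\le t_1$ define
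\[
\lambda=R^3+\frac{t_1-t}{8k},\qquad P=\Big(\frac{\jb v^3}{\jb v^3+\lambda}\Big)^k,\qquad\psi=\jb v^2P,\qquad w=\jb v^{-2}P .
\]
We will combine the moment $\int\psi f$ with the weighted entropy $S=\int wf\log f$. Their dissipation terms and the admissible remainder are
\[
F=\int\frac{Pf}{\jb v},\qquad J=\int wf|\xi|_a^2,\qquad\cR=\lambda^{-k}+\frac{\varepsilon^2}{\lambda\,\omega(\lambda^{1/3})}.
\]

The function $P$ increases with $r$, and $P/\jb v^{3k}$ decreases. Thus $P$ and $w$ vary by bounded factors wherever $\jb v$ does, uniformly in $\lambda$. In particular, $\sum_uP(u)m_u/\jb u\le CF$ and $\sum_uw(u)d_u\le CJ$. Let $\kappa>0$ now denote an arbitrarily small number. Since $P\le\jb v^{3k}\lambda^{-k}$, splitting at a large fixed radius gives
\begin{equation}\label{absorb}
\int Pf\jb v^{-3/2}\le\kappa F+C_\kappa\lambda^{-k}.
\end{equation}
Also $P/(\jb v^3\omega(r))\le4/(\lambda\omega(\lambda^{1/3}))$. For $r\ge\lambda^{1/3}$ this follows from $P\le1$, and otherwise from $P\le\jb v^6\lambda^{-2}$ and (A.1). Hence (A.3) implies
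\begin{equation}\label{source}
\int P\jb v^{-3}f|\delta|^2\le4\cR .
\end{equation}

\medskip\noindent\emph{Step 1: the moment.} We have $\nabla\psi=pv$ with $p=P\big(2+3k\lambda/(\jb v^3+\lambda)\big)$. Let $\hat p$ be the derivative of $p$ with respect to $r^2$. Then $2P\le p\le CP$ and $|\hat p|\le CP\jb v^{-2}$. Note that
\[
A(z)(pv-p_*v_*)=(p-p_*)A(z)v_*,\qquad(\nabla-\nabla_*)\cdot\big(A(z)v_*\big)=-\frac{2(r^2-r_*^2)}{|z|^3}.
\]
Insert $s=\xi-\delta$ in \eqref{weak} and integrate by parts in the term containing $(\xi-\xi_*)ff_*=(\nabla-\nabla_*)(ff_*)$. By symmetry in $v$ and $v_*$,
\begin{align*}
\ddt\int\psi f={}&\underbrace{\int f\,\partial_t\psi}_{I_1}+\underbrace{2\iint_{r_*\le r}\frac{(\hat p+\hat p_*)|v\times v_*|^2-(p-p_*)(r^2-r_*^2)}{|z|^3}ff_*}_{I_2}\\
&+\underbrace{\iint_{r_*\le r}(p-p_*)(\delta-\delta_*)\cdot A(z)v_*\,ff_*}_{I_3}.
\end{align*}
The choice of $\lambda$ gives $0\le\partial_tP\le\frac18P\jb v^{-3}$, so $I_1\le F/8$. Split $\{r_*\le r\}$ into $\Omega_1=\{r\ge6,\ r_*\le r/2\}$ and its complement $\Omega_2$. On $\Omega_1$ we have $r/2\le|z|\le3r/2$. On $\Omega_2$, $\jb v$ and $\jb{v_*}$ are comparable. The section of $\Omega_2$ at fixed $v$ therefore has mass at most $C\jb v^{-2}$, and likewise at fixed $v_*$.

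On $\Omega_1$, the fraction in $I_2$ is at most
\[
-\frac{4P}{9r}+\frac{CPr_*^2}{\jb v^3}+\frac{CP_*}{\jb v}.
\]
Since $\int_{B_3}f\ge\frac23$, the first term contributes at most $-F/2+C\lambda^{-k}$ to $I_2$. The second is covered by \eqref{absorb}. For the third, use $\int_{r_*\le r}P_*f_*\le C_K\lambda^{-k}+3P/K^2$ with $K$ large. On $\Omega_2$, the fraction is at most $CP/|z|$, because $|v\times v_*|\le r|z|$ and $r^2-r_*^2\le2r|z|$. By \eqref{local} and $m_u\le C\jb u^{-2}$, its contribution is bounded by
\begin{align*}
C\int Pf\big(\Phi+\jb v^{-2}\big)&\le C\sum_u\Big(\frac{P(u)m_u}{\jb u}\Big)^{1/2}\big(P(u)\jb u^2m_u^2d_u\big)^{1/2}+C\int Pf\jb v^{-2}\\
&\le C\sqrt{FJ}+C\int Pf\jb v^{-2}.
\end{align*}
Altogether, $I_2\le(-\frac12+\kappa)F+C_\kappa(J+\lambda^{-k})$.

For $I_3$, we have $|p-p_*|\,|A(z)v_*|\le CP$ on $\Omega_2$, so this region contributes at most $C\int Pf|\delta|\jb v^{-2}$. On $\Omega_1$ we have $|A(z)v_*|\le2r_*/r$, and we write
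\[
(p-p_*)(\delta-\delta_*)=p\delta-p_*\delta-(p-p_*)\delta_* .
\]
The last term contributes at most $CF\int r_*|\delta_*|f_*\le C\varepsilon F$. For the middle term, the monotonicity of $P$ gives
\[
\int_{r_*\le r}P_*r_*f_*\le F^{1/2}\Big(\int_{r_*\le r}P_*\jb{v_*}^3f_*\Big)^{1/2}\le2(FP\jb v)^{1/2},
\]
so it contributes at most $CF^{1/2}\int f|\delta|(P/\jb v)^{1/2}\le C\varepsilon F$. For the first term we use that the momentum vanishes, which gives $|\int_{r_*\le r/2}v_*f_*|\le6/r$. Since $|A(z)-A(v)|\le Cr_*/r^2$ on $\Omega_1$, it follows that $|\int_{r_*\le r/2}A(z)v_*f_*|\le Cr^{-2}$. Thus, by \eqref{source},
\[
I_3\le C\varepsilon F+C\int Pf|\delta|\jb v^{-2}\le C\varepsilon F+C\sqrt{F\cR}.
\]
Taking $\kappa$ and $\varepsilon$ small, we obtain
\begin{equation}\label{moment}
\ddt\int\psi f\le-\tfrac14F+C_1J+C\cR .
\end{equation}

\medskip\noindent\emph{Step 2: the weighted entropy.} Let $G=1+\log f$ and $X=\nabla(wG)=w\xi+G\nabla w$. Let $B^>$ and $B^<$ be the form $B$ with kernels $A^>$ and $A^<$. Then
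\[
\dot S=\int(\partial_tw)f\log f-B^>(X,\xi-\delta)-B^<(X,\xi-\delta).
\]
We have $|\partial_tw|\le w$ and $|\nabla w|\le Cw/\jb v$. All terms containing logarithms, including the first one above, will be bounded by a multiple of
\[
\Theta:=\int wf(1+G^2)(1+\Phi).
\]

With $Z=A^>*(f\delta)$, the second term is
\[
-B^>(X,\xi-\delta)=\int f(w\xi+G\nabla w)\cdot(-a\xi+\nabla\cdot a+a\delta-Z).
\]
The Cauchy--Schwarz inequality for the matrices $A^>(z)$ gives $|Y\cdot Z|\le C\varepsilon|Y|_a$ for every vector $Y$. Also $|\nabla w|_a\le Cw$ and $\int fw\,\xi\cdot(\nabla\cdot a)=-\int f\,\nabla\cdot(w\nabla\cdot a)\le C\int wf$. By Young's inequality, the bound $|a|\le C\jb v^{-1}$ and \eqref{source},
\begin{equation}\label{far}
-B^>(X,\xi-\delta)\le-\tfrac34J+C\int wf|\delta|_a^2+C\Theta\le-\tfrac34J+C\cR+C\Theta .
\end{equation}

For the third term, write $X-X_*=w(\xi-\xi_*)+Y$, where $Y=(w-w_*)\xi_*+G\nabla w-(G\nabla w)_*$. Young's inequality for the matrix $A^<(z)$ eliminates $\xi-\xi_*$:
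\[
-(X-X_*)\cdot A^<(z)(\xi-\xi_*-\delta+\delta_*)\le\frac{\mathbf 1_{|z|\le\ell}}{|z|}\Big(w|\delta-\delta_*|^2+\frac{|Y|^2}{w}\Big).
\]
For $|z|\le\ell$ we have $(w-w_*)^2/(w|z|)\le C\ell w_*\jb{v_*}^{-2}$, and the unit ball around $v_*$ has mass at most $C\jb{v_*}^{-2}$. The first part of $Y$ therefore contributes at most $C\ell\int wf|\xi|^2\jb v^{-4}$. By \eqref{coer},
\begin{equation}\label{near}
-B^<(X,\xi-\delta)\le C_2\ell J+C\Theta+C\int wf|\delta|^2\Phi,
\end{equation}
where $C_2$ does not depend on $\ell$. We fix $\ell$ so that $C_2\ell\le\frac18$. By (A.3) and \eqref{local}, the last integral is at most
\[
C\varepsilon^2\sum_uw(u)\big(\jb um_u+d_u\big)\le C\varepsilon^2(F+J).
\]

It remains to bound $\Theta$. Let $N=3k+3$, $\gamma=1/(2N+9)$ and $n_u=m_u^{1-\gamma}\jb u^{9\gamma/2}\le C$. We have $f(1+G^2)\le C(f^{1-\gamma}+f^{1+\gamma})$, and H\"older's inequality gives
\[
\int_{Q_u}f^{1-\gamma}\le m_u^{1-\gamma},\qquad\int_{Q_u}f^{1+\gamma}\le m_u^{1-\gamma/2}\|f\|_{L^3(Q_u)}^{3\gamma/2}.
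\]
By \eqref{local}, $1+\Phi\le C(1+d_u)^{1/2}$ on $Q_u$ and $\|f\|_{L^3(Q_u)}\le C\jb u^3(1+d_u)$. Since $\frac12+\frac{3\gamma}2\le\frac23$ and $n_u^3\le Cn_u$,
\[
\Theta\le C\sum_uw(u)n_u(1+d_u)^{2/3}\le\kappa J+C_\kappa\sum_uw(u)n_u .
\]
Considering the cases $m_u\ge\jb u^{-N}$ and $m_u<\jb u^{-N}$, we find $n_u\le(m_u+\jb u^{-N})\jb u^{1/2}$. Hence, by \eqref{absorb}, for any $\kappa'>0$,
\begin{equation}\label{logs}
\sum_uw(u)n_u\le C\int Pf\jb v^{-3/2}+C\lambda^{-k}\le\kappa'F+C_{\kappa'}\lambda^{-k}.
\end{equation}
Fix $\kappa$ small in the bound for $\Theta$, and combine it with \eqref{far}--\eqref{logs}. For small $\varepsilon$ and any $\kappa'>0$, we get
\begin{equation}\label{S}
\dot S\le-\tfrac12J+(\kappa'+C\varepsilon^2)F+C_{\kappa'}\cR .
\end{equation}

\medskip\noindent\emph{Step 3: combining the two.} For small $\kappa'$ and $\varepsilon$, \eqref{moment} and \eqref{S} show that $\Psi:=\int\psi f+2C_1S$ satisfies $\dot\Psi\le C\cR$. From $P\le\jb v^{3k}R^{-3k}$ we get $\Psi(0)\le CR^{-3k}$. Since $1/(\lambda\omega(\lambda^{1/3}))$ decreases in $\lambda$,
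\[
\Psi(t_1)\le CR^{-3k}+C\int_0^{t_1}\cR\rd t\le C\big(R^{-3(k-1)}+\varepsilon^2\Lambda(t_1)\big).
\]
On the other hand, $-f\log f\le Cf^{1-\gamma}$ gives $S\ge-C\sum_uw(u)n_u$. Together with \eqref{logs} and $F\le\int\psi f$, this yields $\Psi\ge\frac12\int\psi f-C\lambda^{-k}$. At time $t_1$ we have $\lambda=R^3$, so $\psi\ge2^{-k}\jb v^2$ for $r\ge R$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $R^3=\varepsilon^{-\eta}$, so that $R^{-3(k-1)}\le\varepsilon^2$. As long as \eqref{boot} holds, Lemma~\ref{lem:static} and Proposition~\ref{prop:tail} give $H\le C\varepsilon^{-\eta}D+C\varepsilon^2(1+\Lambda(t))$. By \eqref{entropy},
\[
\dot H\le-c\varepsilon^\eta H+C\varepsilon^{2+\eta}\Lambda(t)+C\varepsilon^2 .
\]
Since $\Lambda$ is increasing, Gr\"onwall's lemma gives \eqref{upper} on the same interval. If $\varepsilon$ and $\varepsilon^2\Lambda(T)$ are small enough, \eqref{upper} implies $H(t)\le H(0)+\frac12$. By continuity, \eqref{boot} then holds on all of $[0,T]$.
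\end{proof}

\begin{remark}
For $f_0\ne M$, let $\tilde f$ be the exact solution. Pinsker's inequality gives $\|f_t-\tilde f_t\|_{L^1}\le\sqrt{2H(t)}+\|\tilde f_t-M\|_{L^1}$, and the last term tends to zero by \cite{CDH}. Thus \eqref{upper} controls the error after the initial relaxation. It does not replace finite-time estimates during that relaxation.
\end{remark}

\section{Lifespan and the choice of loss}\label{sec:4}
In this section $f_0=M$, so $H(t)$ is exactly the KL error of the method. Let $\mathcal E_\omega(\varepsilon,T)$ be the supremum of $H(T)$ over all pairs satisfying (A.2) and (A.3). For the unweighted loss, define the lifespan at accuracy $h$ by $T_\varepsilon(h)=\inf\{T:\mathcal E_1(\varepsilon,T)\ge h\}$.

\begin{corollary}\label{cor:life}
For each $\eta\in(0,1)$ there are $c,C,h_0,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{2-\eta}\le h\le h_0$,
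\[
\exp(ch/\varepsilon^2)\le T_\varepsilon(h)\le\exp(Ch/\varepsilon^2).
\]
\end{corollary}
\begin{proof}
As $\varepsilon\to0$, both $\varepsilon^{2-\eta/2}$ and $\varepsilon^2\log(1/\varepsilon)$ are $o(h)$, uniformly in the stated range. If $T\le\exp(ch/\varepsilon^2)$ with $c$ small, Theorem~\ref{thm:upper} with $\eta/2$ in place of $\eta$ gives $\mathcal E_1(\varepsilon,T)\le h/2$. Conversely, let $c'$ be the constant $c$ of Theorem~\ref{thm:lower}, and take $T=\exp(4h/(c'\varepsilon^2))$ and $h_0\le c'/4$. Since $\log(1+x)\ge x/2$ on $[0,1]$, \eqref{lower} gives $\mathcal E_1(\varepsilon,T)\ge2h-o(h)\ge h$.
\end{proof}

\begin{corollary}\label{cor:dini}
Let $\omega$ satisfy (A.1).
\begin{itemize}
\item[(i)] If $\int_1^\infty\frac{\mathrm{d}r}{r\omega(r)}<\infty$, then for each $\eta\in(0,1)$ we have $\sup_T\mathcal E_\omega(\varepsilon,T)\le C_{\eta,\omega}\,\varepsilon^{2-\eta}$ for all sufficiently small $\varepsilon$.
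\item[(ii)] If the integral diverges, then $\mathcal E_\omega(\varepsilon,T)\to\infty$ as $T\to\infty$, for every $\varepsilon>0$. The worst-case $L^1$ error tends to its largest possible value, $2$.
\end{itemize}
\end{corollary}
\begin{proof}
The integral equals $\Lambda(\infty)/3$, so (i) follows from Theorem~\ref{thm:upper}. For (ii), apply Theorem~\ref{thm:lower} with $\min(\varepsilon,\varepsilon_0,\Lambda(T)^{-1/4})$ in place of $\varepsilon$. As $T\to\infty$, the right side of \eqref{lower} diverges, $\theta_0\to0$, and $\|f_T-M_{\theta_0}\|_{L^1}\to0$. Finally, $\|M_{\theta_0}-M\|_{L^1}\to2$.
\end{proof}

\begin{remark}
The weight $\log^2(e+r)$ falls under (i), while $\log(e+r)$ falls under (ii). A weighted loss can still be evaluated on particles: up to a term independent of $s$, it equals $\int\big(\omega|s|^2+2\nabla\cdot(\omega s)\big)f$.
\end{remark}

\section{Conclusion}\label{sec:5}
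For the Coulomb interaction in $\R^3$ and Maxwellian initial data, the exponential time factor in an estimate of the type proved in \cite{HW} can be lowered to $\log T$, up to an additive $\varepsilon^{2-\eta}$ and as long as $\varepsilon^2\log T$ is small. It cannot be lowered further. A uniformly small loss and exact conservation allow the bulk to cool to an arbitrarily low temperature, and a weight as mild as $\log^2(e+|v|)$ prevents this. Like the estimate in \cite{HW}, these results concern the mean-field equation. The scores in the lower bound are worst cases that depend on $T$, and we do not claim that a particular optimizer produces them. We have not determined the optimal additive term, nor whether $\log(1+\varepsilon^2\log T)$ remains the true order of the error once it is large.

\appendix

\section{Proof of Lemma \ref{lem:inverse}}\label{app:inverse}
Write $\alpha=\alpha_f$. The formulas
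\[
\alpha(r)=\frac{x(r)}{r^3}+4\pi\int_r^\infty r_*f(r_*)\rd r_*,\qquad\bar q(r)=\frac{\int_0^1\tau^4(qf)(\tau r)\rd\tau}{\int_0^1\tau^4f(\tau r)\rd\tau}
\]
and $x(r)=4\pi r^5\int_0^1\tau^4f(\tau r)\rd\tau$ show that $\alpha$, $\bar q$ and $W$ are smooth even functions of $r$, with $W(0)=0$. Then $V'=-Wx'/x$ is smooth and odd, so $\beta$ is smooth on $\R^3$. For $r\ge1$ we have $x\ge x(1)$ and $\alpha\ge x(1)r^{-3}$, which gives the polynomial bounds. Smoothness in $t$ follows from the same formulas.

Since $(xV)'=(V-W)x'=-\beta x'$ and $xV$ vanishes at $0$, we have $\bar\beta=-V$, and hence $\beta-\bar\beta=W$. By definition, and because pairs inside $B_r$ cancel in the average,
\[
\cK\beta=\alpha\beta-\frac{x\bar\beta}{r^3}-\int_{r_*>r}\frac{\beta_*}{r_*^3}\rd\nu_*,\qquad\overline{\cK\beta}=\int_{r_*>r}\frac{\bar\beta(r)-\beta_*}{r_*^3}\rd\nu_* .
\]
Subtracting gives $\cK\beta-\overline{\cK\beta}=\alpha(\beta-\bar\beta)=q-\bar q$. Thus $\phi=\cK\beta-q$ satisfies $\phi=\bar\phi$. As $\bar\phi'=(\phi-\bar\phi)x'/x$, it is constant. Its $\nu$-integral vanishes, so $\cK\beta=q$.

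In the variable $x\in(0,3)$, the measure $\nu$ becomes Lebesgue measure. The map $q\mapsto\bar q$ is then Hardy's averaging operator, and $W\mapsto V$ is its adjoint. By Hardy's inequality, both have norm at most $2$ on $L^2(\nu)$. On $B_{r_0}$ we have $\omega\le2$, and $\alpha$ is nonincreasing everywhere. Therefore
\[
\|\mathbf 1_{B_{r_0}}\bar q/\alpha\|\le C\frac{\alpha(0)}{\alpha(r_0)}\|q/\alpha\|,\qquad\|\mathbf 1_{B_{r_0}}V\|\le C\|W\|.
\]
For $r\ge r_0$, use $\bar q=-x^{-1}\int_{r_*>r}q_*\rd\nu_*$ and the monotonicity of $\omega$, $\alpha$ and $x$ to get
\[
\frac{\sqrt\omega\,|\bar q|}{\alpha}\le\frac1{x(r_0)}\int\frac{\sqrt\omega\,|q|}{\alpha}\rd\nu\le\frac{\sqrt3\,\|q/\alpha\|}{x(r_0)},\qquad\sqrt\omega\,|V|\le\frac{\sqrt3\,\|W\|}{x(r_0)}.
\]
Since $x(r_0)\le\nu(\R^3)=3$, these four bounds prove the estimate. \qed

\section{Proof of Lemma \ref{lem:static}}\label{app:static}
By \eqref{boot}, we may assume that $D\le1$ and that $\cT:=\cT_R$ is smaller than a fixed constant.

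Let $v$ and $v_*$ be independent with density proportional to $\jb v^{-3}f$. The normalizing constant is comparable to $1$. Put $y=v-\E v$. Choose $b_0\in\R$ and $b\in\R^3$ such that $X=\xi-b_0v-b$ satisfies $\E X=0$ and $\E\,y\cdot X=0$. Since $|z|\le\jb v\jb{v_*}$,
\[
D\ge c\,\E|z\times(X-X_*)|^2=c\,\E\big|(y\times X+y_*\times X_*)-(y\times X_*+y_*\times X)\big|^2.
\]
The two brackets are orthogonal in $L^2$, because $y$ and $X$ are centered. Moreover,
\[
\E\,(y\times X_*)\cdot(y_*\times X)=|\E\,y\otimes X|^2-(\E\,y\cdot X)^2\ge0 .
\]
Thus $D\ge c\,\E|y\times X_*|^2$. Applying \eqref{line} to the line $\E v+\R X_*$ gives $D\ge c\,\E|X|^2$, and so
\[
\int_{B_{2R}}f|X|^2\le CR^3D .
\]

Let $0\le\zeta\le1$ be a cutoff equal to $1$ on $B_R$ and supported in $B_{2R}$, with $|\nabla\zeta|\le C/R$. Integration by parts and the normalization of $f$ give
\[
\int\zeta fX=-b+O\big((1+|b_0|+|b|)\cT\big),\qquad\int\zeta fX\cdot v=-3(1+b_0)+O\big((1+|b_0|+|b|)\cT\big).
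\]
As $\cT$ is small, it follows that $|b|+|1+b_0|\le C(R^3D)^{1/2}+C\cT$. Hence $\int_{B_{2R}}f|\xi+v|^2\le C(R^3D+\cT)$.

The Gaussian logarithmic Sobolev inequality \cite{Gr} states that $\int h\log(h/M)\le\frac12\int h|\nabla\log(h/M)|^2$ for $h\ge0$ of mass at most $1$. Applied to $h=\zeta^2f$, it yields
\[
\int\zeta^2f\log\frac fM\le\frac12\int f\,|\zeta(\xi+v)+2\nabla\zeta|^2-\int f\zeta^2\log\zeta^2\le C(R^3D+\cT).
\]
For the remaining part, $D\le1$ together with \eqref{local} and \eqref{entropy} gives $\|f\|_{L^3(Q_u)}\le C\jb u^3$. With $N=2k+6$ we have $\log_+f\le N\log\jb v+f^2\jb v^{-2N}$. Therefore
\[
\int(1-\zeta^2)f\log\frac fM\le C\cT+C\sum_{|u|\ge R-1}\jb u^{9-2N}\le C(\cT+R^{-3k}).
\]
Adding the last two displays proves the lemma. \qed

\end{document}
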